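\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\p}{\partial}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\mathd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{A mean value proof of the error estimate for the weighted nonlocal Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of Shi, Wang and Osher for the weighted
nonlocal Laplacian (WNLL) on a random point cloud. A mean value inequality takes the
place of the usual consistency analysis, so no derivative of the solution has to be
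estimated. The proof bounds the error by the oscillation of the exact solution at the
kernel scale $\delta$. This gives the rate $O(\delta)$ for every Lipschitz solution,
and that condition is necessary.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy of the weighted nonlocal Laplacian (WNLL), a method
for interpolation on point clouds. The data are an unlabeled set
$P=\{\bp_1,\dots,\bp_n\}\subset\mathbb{R}^d$ and a finite set $S\subset\mathbb{R}^d$
carrying labels $b$. The task is to extend $b$ to $P\cup S$.

The graph Laplacian method \cite{ZGL} selects the extension $f$ with the least energy
$\sum_{\bx,\by}w(\bx,\by)(f(\bx)-f(\by))^2$, where $w$ is a similarity weight. If labels
are scarce, this extension has spikes on $S$. Shi, Osher and Zhu \cite{SOZ} introduced
WNLL to suppress them, multiplying the terms with $\bx\in S$ by $|P\cup S|/|S|$. The
method still degenerates if $S$ stays fixed while $P$ grows \cite{CS}. When $S$ samples a
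region of a manifold, however, Shi, Wang and Osher \cite{SWO} showed that it converges at
first order to the harmonic extension; see also \cite{SW}.

The proof in \cite{SWO} combines connectivity of the random graph, an integral
approximation theorem from the point integral method \cite{LS}, and covering number
bounds for empirical processes. For related equations on graphs there is a lighter
route through Taylor expansion, Bernstein's inequality and the maximum principle
\cite{Calder,GM,CST,CPS}. The closest result of this kind is due to Calder, Slep\v{c}ev
and Thorpe \cite[Theorems 2.1 and 2.4]{CST}. They treat the usual graph Laplacian on a
Euclidean domain, and suggest in their Remark 2.7 that the method should adapt to WNLL.
Both routes show that the graph Laplacian of the exact solution is close to its
continuum Laplacian, and both need three bounded derivatives to do so.

We avoid this approximation. All that is needed is the \emph{sign} of the graph
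Laplacian of two superharmonic functions, and the sign of its expectation follows from
the divergence theorem on geodesic balls.

\subsection{Main Result}

The model is that of \cite{SWO}. The cloud $P$ samples a manifold $\M$, and $S$ lies in
a labeled region $\D\subset\M$. Given a weight $\mu>0$, the WNLL solution $u_\delta$
equals $b$ on $S$ and satisfies
\begin{equation}\label{eq:wnll}
\sum_{\by\in P}R_\delta(\bx,\by)\big(u_\delta(\bx)-u_\delta(\by)\big)
+\mu\sum_{\by\in S}K_\delta(\bx,\by)\big(u_\delta(\bx)-b(\by)\big)=0,\quad \bx\in P,
\end{equation}
where
\[
R_\delta(\bx,\by)=R\Big(\frac{|\bx-\by|^2}{4\delta^2}\Big),\qquad
K_\delta(\bx,\by)=K\Big(\frac{|\bx-\by|^2}{4\delta^2}\Big).
\]
We omit the common factor $(4\pi\delta^2)^{-k/2}$ of \cite{SWO}, since it cancels.

\begin{assumption}\label{ass}
\leavevmode\normalfont
\begin{itemize}
\item Manifold: $\M\subset\mathbb{R}^d$ is a closed, connected, embedded $C^\infty$
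manifold of dimension $k$. The set $\D\subsetneq\M$ is a nonempty compact region with
smooth boundary, and $b$ is continuous on $\D$.
\item Kernels: $R,K\in C^2([0,\infty))$ are nonnegative. For some $r_0\ge2$ and
$\delta_0>0$, we have $R=0$ on $(1,\infty)$, $K=0$ on $(r_0,\infty)$, $R\ge\delta_0$ on
$[0,1/2]$, and $K\ge\delta_0$ on $[0,2]$.
\item Points: $P$ consists of $n\ge2$ independent uniform points of $\M$. The set $S$ is
any nonempty finite subset of $\D\setminus P$, for instance a uniform sample of $\D$.
\end{itemize}
\end{assumption}

The exact solution $u$ and an auxiliary function $v$ are the classical solutions, in
$C(\M)\cap C^2(\M\setminus\D)$, of the Dirichlet problems
\begin{equation}\label{eq:uv}
\left\{\begin{array}{rl}\Delta_\M u=0&\text{in }\M\setminus\D,\\
u=b&\text{on }\D,\end{array}\right.
\qquad
\left\{\begin{array}{rl}-\Delta_\M v=1&\text{in }\M\setminus\D,\\
v=0&\text{on }\D.\end{array}\right.
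\end{equation}
The main proof uses the shape of $\D$ only through the existence of $u$ and $v$. Put
$\D_\delta=\{\bx\in\M:\dist(\bx,\D)\le2\delta\}$, and define the oscillation of
$f\in C(\M)$ at the kernel scale by
\[
\omega_\delta(f)=\max\big\{|f(\bx)-f(\by)|:\ \bx,\by\in\M,\
|\bx-\by|\le2\sqrt{r_0}\,\delta\big\}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on
$\M,\D,R,K$ and may change from line to line.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, there are $\delta_*,C_*,C>0$, depending only on $\M,\D,R,K$,
with the following property. Let $0<\delta\le\delta_*$ and
\begin{equation}\label{eq:n}
n\delta^{k+4}\ge C_*\ln n .
\end{equation}
With probability at least $1-1/(2n)$, for all $S$, $\mu$ and $\kappa>0$ such that
\begin{equation}\label{eq:mu}
\mu\sum_{\by\in S}K_\delta(\bx,\by)\ge\kappa\sum_{\by\in P}R_\delta(\bx,\by),
\quad\bx\in P\cap\D_\delta,
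\end{equation}
the system \eqref{eq:wnll} has a unique solution, and
\begin{equation}\label{eq:error}
\max_{P\cup S}|u_\delta-u|\le(C+2/\kappa)\,\omega_\delta(u).
\end{equation}
In particular, if $u$ is Lipschitz, then
$|u_\delta-u|\le2\sqrt{r_0}\,(C+2/\kappa)\operatorname{Lip}(u)\,\delta$.
\end{theorem}

The last assertion is Theorem 1.1 of \cite{SWO}, with the same rate and the same
probability. Their weight condition, from which they derive the scaling
$\mu\sim|P|/|S|$, is \eqref{eq:mu}; here its constant $\kappa$ is arbitrary. The
statement printed in \cite{SWO} leaves out two hypotheses that its proof uses, and we
assume less on both counts.
\begin{itemize}
\item \emph{Sample size.} Inequality (3.11) of \cite{SWO} requires
$n\delta^{2k+6}\ge C\ln n$, which implies \eqref{eq:n} for small $\delta$.
\item \emph{Regularity.} The proof in \cite{SWO} uses a $C^3$ bound on $u$ up to $\p\D$.
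We need a Lipschitz bound for the rate $\delta$, and only continuity for
\eqref{eq:error}.
\end{itemize}
Section \ref{sec:hyp} shows that the statement is false without a condition on $n$, and
that for $b\in C^1(\D)$ the rate $\delta$ holds \emph{only if} $u$ is Lipschitz. Thus we
cover every label function for which the printed estimate is true. The proof in
\cite{SWO} also takes $\M$ connected and $\delta$ small. We remove the latter restriction
in Section \ref{sec:hyp}.

We deduce Theorem \ref{thm:main} from two facts about the graph Laplacian
\[
\LL\phi(\bx)=\sum_{\by\in P}R_\delta(\bx,\by)\big(\phi(\bx)-\phi(\by)\big).
\]
The first is deterministic, and the second does not involve $S$ or $\mu$.

\begin{theorem}[Maximum principle]\label{thm:max}
Assume \eqref{eq:mu}. Let $\phi\in C(\M)$ satisfy $\omega_\delta(\phi)\le1$ and
$\LL\phi>0$ on $P\setminus\D_\delta$. Then \eqref{eq:wnll} has a unique solution for any
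labels $b$, and
\begin{equation}\label{eq:max}
\max_P\,(u_\delta-\phi)\le\max_S\,(b-\phi)+1+1/\kappa .
\end{equation}
\end{theorem}

\begin{theorem}[Barrier estimate]\label{thm:barrier}
There are $A,\delta_1,c_1>0$, depending only on $\M$ and $R$, with the following
property. Let $0<\delta\le\delta_1$, and let $\phi\in C(\M)\cap C^2(\M\setminus\D)$ be a
nonrandom function with $\omega_\delta(\phi)\le1$ and $-\Delta_\M\phi=A$ in
$\M\setminus\D$. Then $\LL\phi>0$ on $P\setminus\D_\delta$ with probability at least
$1-n\exp(-c_1n\delta^{k+4})$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $v$ is uniformly continuous, we can fix $\delta_*\le\delta_1$ with
$A\,\omega_{\delta_*}(v)\le1/2$. Set $C_*=4/c_1$. After multiplying $b$ by a positive
constant, we may assume that $\omega_\delta(u)$ is $1/2$ or $0$. Theorem
\ref{thm:barrier} then applies to
\[
\phi_\pm=\pm u+Av .
\]
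So $\LL\phi_+$ and $\LL\phi_-$ are positive on $P\setminus\D_\delta$, except with
probability at most $2n^{-3}\le1/(2n)$. As $\phi_\pm=\pm b$ on $S$, Theorem \ref{thm:max}
with labels $\pm b$ gives unique solvability and
\[
\pm(u_\delta-u)\le A\max v+1+1/\kappa\quad\text{on }P .
\]
The error vanishes on $S$, so this proves \eqref{eq:error} if $\omega_\delta(u)=1/2$. If
$\omega_\delta(u)=0$, then $u$ itself solves \eqref{eq:wnll}, and $u_\delta=u$ by
uniqueness.
\end{proof}

Several ingredients are borrowed. Up to an additive constant, $v$ is the comparison
function of \cite{SWO}, and the device goes back to Gerschgorin \cite{Ger}. A strict
inequality replaces graph connectivity in \cite[Lemma 6.7]{CPS}. Conditioning on a
vertex, followed by a Bernstein-type bound and a union bound, is used in
\cite[Theorem 5]{Calder}, and the scaling \eqref{eq:n} appears in \cite{CST}. Exchanging
Euclidean for geodesic distance is standard \cite{GGHS}, and differentiating spherical
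means is the textbook proof of the mean value inequality \cite[Theorem 2.1]{GT}. Our
contribution is to use that inequality in place of consistency, observing that the
curvature of $\M$ costs only the oscillation of $\phi$.

Sections \ref{sec:max} and \ref{sec:barrier} prove Theorems \ref{thm:max} and
\ref{thm:barrier}, which completes the argument. Section \ref{sec:hyp}, which the proof
does not use, examines the hypotheses. Section \ref{sec:concl} has closing remarks.

\section{Maximum Principle (Theorem \ref{thm:max})}\label{sec:max}

Add a constant to $\phi$ so that $\max_S(b-\phi)=0$. Let $u_\delta$ be any solution of
\eqref{eq:wnll}, and let $u_\delta-\phi$ attain its maximum $m$ over $P$ at $\bx$. Then
\begin{align*}
u_\delta(\bx)-u_\delta(\by)&\ge\phi(\bx)-\phi(\by)&&\text{for }\by\in P,\\
u_\delta(\bx)-b(\by)&\ge m+\phi(\bx)-\phi(\by)\ge m-1
&&\text{for }\by\in S\text{ with }K_\delta(\bx,\by)>0.
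\end{align*}
With $q=\mu\sum_{\by\in S}K_\delta(\bx,\by)\ge0$, equation \eqref{eq:wnll} at $\bx$ gives
\[
(m-1)\,q\le-\LL\phi(\bx).
\]
If $\bx\notin\D_\delta$, the right side is negative, so $m<1$. If $\bx\in\D_\delta$, then
\eqref{eq:mu} gives $q\ge\kappa R(0)>0$ and
$-\LL\phi(\bx)\le\sum_{\by\in P}R_\delta(\bx,\by)\le q/\kappa$, so $m\le1+1/\kappa$. This
proves \eqref{eq:max}.

When $b=0$, every real multiple of a solution is a solution and obeys \eqref{eq:max}.
Hence the only solution is zero, and the square system \eqref{eq:wnll} is invertible.
\qed

\section{Barrier Estimate (Theorem \ref{thm:barrier})}\label{sec:barrier}

Fix $\bx\in\M\setminus\D_\delta$ and set
$Z(\by)=R_\delta(\bx,\by)(\phi(\bx)-\phi(\by))$. We show that $Z$ has positive mean, and
then that its sum over $P$ is positive with high probability. In this section $c$ and
$C$ depend only on $\M$ and $R$; in particular they do not depend on $A$.

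\paragraph{Coordinates.}
In geodesic polar coordinates $\by=\exp_{\bx}(r\theta)$, $\theta\in\mathbb{S}^{k-1}$,
write the volume element as $r^{k-1}J(r,\theta)\mathd r\mathd\theta$. For small $r$,
uniformly on the compact manifold $\M$,
\begin{equation}\label{eq:geom}
J(0,\theta)=1,\qquad|\p_rJ|\le Cr,\qquad0\le r^2-|\bx-\by|^2\le Cr^4 .
\end{equation}
The first two facts hold because the metric is Euclidean to first order in normal
coordinates. The third follows from the identity
$r^2-|\bx-\by|^2=\frac12\int_0^r\!\int_0^r|\gamma'(s)-\gamma'(t)|^2\mathd s\mathd t$ for
the unit speed curve $\gamma(s)=\exp_{\bx}(s\theta)$ in $\mathbb{R}^d$.

Let $B_r$ be the closed geodesic ball of radius $r$ about $\bx$, and let
$N=\{\by\in\M:|\bx-\by|\le2\delta\}$. As $\M$ is compact and embedded,
$B_{2\delta}\subset N\subset B_{C\delta}$. Choose $\delta_1\le1$ so small that the
coordinates, \eqref{eq:geom} and the bounds $1/2\le J\le2$ are valid on $B_{C\delta_1}$.
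Then $|N|\le C\delta^k$. Also $|\phi(\bx)-\phi|\le1$ on $N$, and $B_{2\delta}$ does not
meet $\D$.

\paragraph{The mean.}
For $0\le r\le2\delta$ let
\[
h(r)=\int_{\mathbb{S}^{k-1}}\big(\phi(\bx)-\phi(\exp_{\bx}r\theta)\big)J(r,\theta)
\mathd\theta .
\]
By the divergence theorem,
$r^{k-1}\int_{\mathbb{S}^{k-1}}\p_r\phi\,J\mathd\theta=\int_{B_r}\Delta_\M\phi=-A|B_r|$.
Therefore
\[
h'(r)=Ar^{1-k}|B_r|+\int_{\mathbb{S}^{k-1}}(\phi(\bx)-\phi)\,\p_rJ\mathd\theta
\ \ge\ (cA-C)\,r ,
\]
and $h(0)=0$ gives the mean value inequality $h(r)\ge(cA-C)r^2/2$.

Since $R$ is Lipschitz, \eqref{eq:geom} shows that $R_\delta(\bx,\by)$ and
$R(r^2/4\delta^2)$ differ by at most $C\delta^2$ on $N$. Both vanish outside $N$. Hence
\[
\int_\M Z\mathd\by
\ \ge\ \int_0^{2\delta}R\Big(\frac{r^2}{4\delta^2}\Big)h(r)\,r^{k-1}\mathd r
-C\delta^{k+2}
\ \ge\ \big(\sigma(cA-C)-C\big)\,\delta^{k+2},
\]
where $\sigma=\frac12\int_0^2R(s^2/4)s^{k+1}\mathd s>0$. Fix $A$ so large that the right
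side is at least $|\M|\,\delta^{k+2}$.

\paragraph{The sum.}
Regard $Z$ as a random variable, with $\by$ uniform on $\M$. It vanishes outside $N$ and
$|Z|\le\max R$. So, for some $\Lambda=\Lambda(\M,R)$,
\[
\mathbb{E}Z\ge\delta^{k+2},\qquad|Z|\le\Lambda,\qquad\mathbb{E}Z^2\le\Lambda\delta^k .
\]
Take $t=\delta^2/(2\Lambda)$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$,
\[
\mathbb{E}e^{-tZ}\le1-t\delta^{k+2}+t^2\Lambda\delta^k=1-\frac{\delta^{k+4}}{4\Lambda}.
\]
Given $\bp_i=\bx$, the quantity $\LL\phi(\bp_i)$ is a sum of $n-1\ge n/2$ independent
copies of $Z$. By Markov's inequality,
\[
\mathbb{P}\big(\LL\phi(\bp_i)\le0\mid\bp_i=\bx\big)
\le\big(\mathbb{E}e^{-tZ}\big)^{n-1}
\le\exp\Big(-\frac{n\delta^{k+4}}{8\Lambda}\Big).
\]
Integrating over $\bx\in\M\setminus\D_\delta$ and summing over $i$ proves the theorem
with $c_1=1/(8\Lambda)$. \qed

\section{Role of the Hypotheses}\label{sec:hyp}

\paragraph{Some condition on $n$ is necessary.}
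Fix a large $n$ and let $\delta\to0$. With probability tending to
$1-(|\D|/|\M|)^n>1/(2n)$, some point of $P$ is farther than $2\sqrt{r_0}\,\delta$ from
$\D$ and from the rest of $P$. The value of $u_\delta$ at that point does not enter
\eqref{eq:wnll}, whatever $S$ and $\mu$ are, so no error bound can hold.

\paragraph{The rate $\delta$ forces $u$ to be Lipschitz.}
Let $b\in C^1(\D)$; in this paragraph $C$ may depend on $b$. Fix a small $\delta$, take
$\mu=n/\delta$, let $S$ be a uniform sample, and let $n,|S|\to\infty$. With probability
tending to one, every point of $\D_\delta$ is within $5\delta/2$ of $S$. As $(5/4)^2<2$,
condition \eqref{eq:mu} then holds with $\kappa=\delta_0/(\delta\max R)$, which exceeds
any prescribed constant when $\delta$ is small.

Suppose that $|u_\delta-u|\le C\delta$ with probability tending to one, where $C$ is
independent of $\delta$. Then $|u_\delta|\le C$. For $\bx\in P\cap\D_\delta$, divide
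\eqref{eq:wnll} by $\mu\sum_{\by\in S}K_\delta(\bx,\by)$. This shows that $u_\delta(\bx)$
is within $C/\kappa\le C\delta$ of a weighted mean of labels $b(\by)$ with
$|\bx-\by|\le2\sqrt{r_0}\,\delta$. Hence $|u(\bx)-b(\bz)|\le C\delta$ whenever
$\bx\in P$, $\bz\in\D$ and $|\bx-\bz|\le2\delta$. Since $P$ becomes dense, $u$ is
continuous, and $\delta$ is any small number,
\[
|u(\bx)-b(\bz)|\le C|\bx-\bz|,\qquad\bx\in\M,\ \bz\in\D .
\]
Now apply the interior estimate
$|\nabla u(\bx)|\le Cr^{-1}\operatorname{osc}_{B_r(\bx)}u$ for harmonic functions
\cite[Chapter 6]{GT} with $r=\dist(\bx,\D)/2$. It bounds $\nabla u$ on $\M\setminus\D$,
so $u$ is Lipschitz.

\paragraph{The condition $b\in C^1$ does not make $u$ Lipschitz.}
Let $\M$ be the two-sphere and $\D$ a closed hemisphere. Stereographic projection
preserves harmonicity and identifies $\M\setminus\D$ with the unit disk. In polar
coordinates on the disk, take
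\[
u(\rho,\vartheta)=\sum_{j\ge2}\frac{\rho^j\cos j\vartheta}{j^2\ln j}.
\]
A series $\sum a_j\sin j\vartheta$ converges uniformly if $a_j$ decreases and $ja_j\to0$
\cite[Chapter V, Theorem 1.3]{Zyg}. So $u(1,\cdot)$ is $C^1$, and it extends to some
$b\in C^1(\D)$. But $\p_\rho u(\rho,0)=\sum_{j\ge2}\rho^{j-1}/(j\ln j)\to\infty$ as
$\rho\to1$. For these labels the rate $\delta$ fails, while \eqref{eq:error} still holds.

\paragraph{The restriction $\delta\le\delta_*$ can be dropped.}
Let $\delta>\delta_*$. We claim that, with probability at least $1-1/(2n)$, each
$\bx\in P\setminus\D_\delta$ has a neighbor $\by\in P$ with $R_\delta(\bx,\by)>0$ and
$v(\by)<v(\bx)$. This is vacuous if $\delta>\operatorname{diam}\M$. Otherwise, after
enlarging $C_*$, condition \eqref{eq:n} implies its original version at the scale
$\delta_*/2$. Theorem \ref{thm:barrier} at that scale, applied to $Av$, supplies such a
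$\by$ within distance $\delta_*$ of $\bx$.

Among the maximizers of $u_\delta$ on $P$, choose $\bx$ with the least value of $v$. If
$u_\delta(\bx)>\max_Sb$, every term of \eqref{eq:wnll} at $\bx$ is nonnegative, hence
zero. Then $\bx\notin\D_\delta$ by \eqref{eq:mu}, and its neighbor $\by$ is also a
maximizer, a contradiction. Applying this to $\pm b$ gives
$\min_Sb\le u_\delta\le\max_Sb$ for any labels. Unique solvability follows, and
$|u_\delta-u|\le\max u-\min u\le C\omega_\delta(u)$, because any two points of $\M$ are
joined by at most $C$ steps of length at most $\delta_*$.

\section{Discussion and Future Works}\label{sec:concl}

The error estimate for WNLL reduces to one evaluation of \eqref{eq:wnll} at a maximum
point, one use of the divergence theorem, and one exponential moment. The argument needs
no connectivity lemma, no entropy bound, no Taylor expansion of the solution, and no
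derivative estimates at the boundary.

We do not claim that the exponent in \eqref{eq:n} is optimal. It comes from asking for
the correct sign at every vertex, where the mean $n\delta^{k+2}$ must exceed
fluctuations of size $(n\delta^k\ln n)^{1/2}$. It would be interesting to know how far
\eqref{eq:error} persists toward the connectivity scale $n\delta^k\sim\ln n$.

\end{document}
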